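# Complexity Dichotomies for MAP Explanations with Restricted Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Darwiche showed that MAP is harder than computing the probability of evidence (Pr) in two senses. It is $\mathrm{NP}^{\mathrm{PP}}$-complete, and it stays NP-hard on network structures where Pr and MPE are both easy. This paper asks which local potentials are responsible. We fix a finite set of potentials and leave the structure free.

For every such set, over every finite domain, we show that Pr and MAP are either both polynomial or both #P-hard. We then determine when MAP is the harder problem in two settings: arbitrary domains with soft evidence, and Boolean domains with ordinary evidence. Each has just two cases. Either MAP can be solved exactly by polynomially many Pr queries to the input network, and hence in time exponential only in the unconstrained width. Or MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete, and also NP-complete on networks of bounded treewidth. With soft evidence, the dividing line is the one between easy and hard MPE. With ordinary evidence it is not.

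## 1. Introduction

A MAP query asks for a most probable instantiation of some variables of a Bayesian network, after the other unobserved variables have been summed out. If nothing is maximized the query becomes Pr, and if nothing is summed it becomes MPE. Park and Darwiche (2004) proved that the mixture is worse than either extreme. MAP is complete for $\mathrm{NP}^{\mathrm{PP}}$, and it is NP-complete on polytrees, where Pr and MPE take linear time.

Restricting the structure is one way to make inference easy. Another is to restrict the potentials. The effect of this second restriction is well understood for Pr (Dyer & Richerby, 2013; Cai, Chen, & Lu, 2016). When all unary potentials are available, it has also been studied in depth for MPE (Kolmogorov & Živný, 2013) and for approximating Pr (Chen et al., 2015). For MAP, we know only of results about particular classes, such as binary polytrees (de Campos, 2011) and networks specified in certain logical languages (Mauá, de Campos, & Cozman, 2015). This leaves a basic question: *for which potentials is MAP harder than Pr?*

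Section 2 makes the question precise and reviews the results we use. Section 3 shows that no set of potentials behaves like a polytree: whenever Pr is tractable, so is MAP. Section 4 treats potentials for which Pr may be hard, and shows that in both of our settings the two hardness results of Park and Darwiche hold together or fail together. Section 5 concludes with the cases that remain open.

## 2. MAP with Restricted Potentials

We first define the problems, and then state the earlier results on which our proofs rest.

### 2.1 Problems

Fix a finite domain $D$ and a finite set $\Gamma$ of potentials, each a function $D^r\to\mathbb Q_{\ge0}$ for some $r$. A *$\Gamma$-model* consists of variables $X_1,\dots,X_n$ over $D$ and a list of factors. A factor is either a potential of $\Gamma$ applied to a tuple of variables, or an evidence indicator asserting $X_i=a$. A model *with soft evidence* may also contain arbitrary nonnegative rational unary factors, written in binary.

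The *weight* $F(\mathbf x)$ is the product of the factors, and $\mathbf x$ is *feasible* if $F(\mathbf x)>0$. We write $R$ for the set of feasible instantiations and $D_i$ for its projection on $X_i$. A *marginal* is obtained by summing variables out of $F$, and a *max-marginal* by maximizing them out.

A Bayesian network whose CPTs lie in $\Gamma$, together with evidence, is a $\Gamma$-model. Conversely, every model is a depth-two Bayesian network up to a known constant. Its variables become roots with uniform priors, and each factor becomes an observed binary leaf whose likelihood is proportional to that factor. Our hardness results concern networks of this form.

**Pr:** Compute $\sum_{\mathbf x}F(\mathbf x)$.

**MPE:** Find an $\mathbf x$ that maximizes $F$.

**MAP:** Given variables $\mathbf Q$, let $G$ be the marginal on $\mathbf Q$. Find a $\mathbf q$ that maximizes $G$, together with $G(\mathbf q)$.

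**D-MAP:** Given also a rational $p$, is $G(\mathbf q)>p$ for some $\mathbf q$?

D-MAP is in $\mathrm{NP}^{\mathrm{PP}}$, and it is in NP when the treewidth is bounded.

An *evaluation* is a Pr query to the input model with some evidence indicators added. We say that MAP *reduces to evaluation* if it can be solved in polynomial time given an oracle for evaluations. This places D-MAP in $\mathrm P^{\mathrm{PP}}$. It also solves MAP in time $|D|^{w}$ times a polynomial, given any elimination order of width $w$, whether or not that order eliminates $\mathbf Q$ last.

### 2.2 Complexity Review

A nonnegative matrix has *block rank one* if, after deleting zero rows and columns and permuting the rest, it is block diagonal with positive blocks of rank one. A set of potentials is *balanced* if every marginal of every product of its members has block rank one, for every split of its variables into row and column variables. We use four published results.

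**(A) Counting** (Cai et al., 2016). For a finite set of nonnegative rational potentials, the total weight of a model can be computed in polynomial time if the set is balanced. Otherwise computing it is #P-hard.

**(B) Marginals** (Ahlswede & Daykin, 1978; Karlin & Rinott, 1980). A nonnegative function $F$ on a product of finite chains is *log-supermodular* if
$$F(\mathbf x)F(\mathbf y)\le F(\mathbf x\wedge\mathbf y)F(\mathbf x\vee\mathbf y)\quad\text{for all }\mathbf x,\mathbf y.$$
Every marginal of such a function is log-supermodular.

**(C) Submodular minimization** (Grötschel, Lovász, & Schrijver, 1988). A rational submodular function on a family of sets closed under union and intersection can be minimized in polynomial time. The algorithm needs a value oracle, the least member of the family, and the least member containing each ground element.

**(D) Hardness of MAP.** For Bayesian networks with Boolean variables and at most two parents per variable, D-MAP is $\mathrm{NP}^{\mathrm{PP}}$-hard (Park & Darwiche, 2004, proof of Theorem 1). The same construction shows that MPE is NP-hard. D-MAP is NP-hard even when such a network is a polytree (de Campos, 2011).

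## 3. MAP when Inference is Easy

In this section, "$\Gamma$ is balanced" refers to $\Gamma$ together with the permitted evidence factors, ordinary or soft.

Balance is defined by sums alone. The key observation is that it survives maximization. The proof turns a maximum into a sum of high powers, as in the replication method of Doucet, Godsill, and Robert (2002).

**Lemma 1** *Let $\Phi$ be a balanced set of nonnegative real potentials, let $G\in\Phi$, and let $x$ be an argument of $G$. Then $\Phi\cup\{\sum_xG\}$ and $\Phi\cup\{\max_xG\}$ are balanced.*

*Proof:* Adding a product or a marginal of members of $\Phi$ preserves balance, since each occurrence can be replaced by its definition with fresh summation variables.

Next consider $\Phi\cup\{G^s\}$ for real $s>0$. Fix a model over this set and one of its marginal matrices. The support of the matrix does not depend on $s$, so neither do its blocks. A $2\times2$ minor inside a block is a finite sum $\sum_\ell c_\ell\beta_\ell^s$ with distinct $\beta_\ell>0$. It vanishes for all positive integers $s$, because $G^s$ is then a product. By the Vandermonde determinant, every $c_\ell$ is zero. Hence real powers preserve balance too.

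It follows that $\Phi\cup\{(\sum_xG^t)^{1/t}\}$ is balanced for every positive integer $t$. The new potential has the same support as $\max_xG$ and converges to it. The minors therefore vanish in the limit as well. $\square$

**Theorem 2** *If $\Gamma$ is balanced, MAP is solvable in polynomial time. Otherwise Pr, and hence MAP, is #P-hard. In the balanced case one can even compute $\bigoplus_{x_1}\cdots\bigoplus_{x_n}F(\mathbf x)$ in polynomial time, where each $\bigoplus$ is either a sum or a maximum.*

*Proof:* A failure of balance involves finitely many potentials, so hardness follows from (A).

Suppose $\Gamma$ is balanced. We can test whether a partial instantiation has a feasible extension by replacing each soft evidence factor with the indicator of its support and applying (A). Fixing one variable at a time then finds such an extension. We may assume $R\neq\emptyset$.

The rest adapts the counting algorithm of Cai et al. (2016). Put $T_n=F$ and $T_{j-1}=\bigoplus_{x_j}T_j$. The support of $T_j$ is the projection of $R$ on the first $j$ variables. By Lemma 1, $T_j(\mathbf u,a)$ has block rank one as a matrix with rows $\mathbf u=(x_1,\dots,x_{j-1})$. Two rows that are positive in the same column are thus proportional. So whenever $T_j(\mathbf u,a)>0$, the ratio
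$$c_j(a)=T_{j-1}(\mathbf u)/T_j(\mathbf u,a)$$
does not depend on $\mathbf u$. For every $\mathbf x\in R$, telescoping gives
$$T_j(x_1,\dots,x_j)=F(\mathbf x)\prod_{\ell>j}c_\ell(x_\ell).\tag{1}$$

Compute $c_n,\dots,c_1$ in that order. Once $c_{j+1},\dots,c_n$ are known, we can evaluate $T_j$ anywhere: use (1) if there is a feasible extension, and return zero if there is none. To obtain $c_j(a)$ for $a\in D_j$, find $\mathbf x\in R$ with $x_j=a$ and evaluate the row $T_j(x_1,\dots,x_{j-1},\cdot)$. Each $c_j(a)$ is a ratio of two numbers of polynomial length.

Finally, (1) gives $T_0$. For MAP, list $\mathbf Q$ first, and choose its values one after another to maximize $T_j$. $\square$

## 4. MAP when Inference is Hard

When Pr is #P-hard, the question is whether maximization makes matters worse. We answer it first with soft evidence, and then for Boolean variables without it.

Call $\Gamma$ *frustrated* if some $\Gamma$-model with soft evidence has a two-variable max-marginal $P$ such that, for some $a\ne b$,
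$$P(a,b)P(b,a)>P(a,a)P(b,b)>0.\tag{2}$$
In words, the potentials can make two variables prefer to disagree without forcing them to. This is a variant of the "soft self-loop" condition of Kolmogorov and Živný (2013). The statements about MPE in Theorems 5 and 6 are their dichotomy, and are included for comparison.

### 4.1 Unfrustrated Potentials

Without frustration, the values of each variable can be ordered so that all interactions are attractive.

**Theorem 3** *Let $\Gamma$ be unfrustrated. Given a $\Gamma$-model with soft evidence, one can decide in polynomial time whether $R$ is empty. If it is not, one can find total orders on $D_1,\dots,D_n$ under which $F$ is log-supermodular.*

Orderings of this kind can be extracted from the work of Cohen, Cooper, and Jeavons (2008) and Kolmogorov and Živný (2013). Chen et al. (2015) use them for approximate counting. Appendix A gives a direct proof of the exact form we need.

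**Lemma 4** *Given a model and orders under which its weight is log-supermodular, MAP can be solved in polynomial time using evaluations.*

*Proof:* By (B), the marginal $G$ on $\mathbf Q$ is log-supermodular. Encode each $\mathbf q$ in its support by the set
$$S(\mathbf q)=\{(i,a):X_i\in\mathbf Q,\ a\in D_i,\ a\preceq q_i\}.$$
These sets are closed under union and intersection, and $-\ln G$ is submodular on them. The least member takes the least value in each $D_i$. The least member containing $(i,a)$ gives each $X_j$ the least value that is feasible together with $X_i=a$. Evaluations with evidence on two variables find these members.

It remains to deal with the logarithms. Choose an integer $W$ of polynomial length such that all values of $G$ are multiples of $1/W$ and at most $W$. Distinct finite values of $\ln G$ then differ by at least $1/(2W^2)$. Let $N$ be the size of the ground set, and put $\eta=1/(4W^2(N^2+1))$. Define $h(S)$ by rounding $-\ln G$ to a rational with error at most $\eta/2$, and subtracting $\eta|S|^2$.

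For incomparable $S$ and $S'$,
$$|S\cup S'|^2+|S\cap S'|^2-|S|^2-|S'|^2=2\,|S\setminus S'|\,|S'\setminus S|\ge2.$$
This absorbs the four rounding errors, so $h$ is submodular. The changes alter any difference of two values by at most $\eta(N^2+1)=1/(4W^2)$. Hence every minimizer of $h$ maximizes $G$, and (C) finds one. $\square$

**Theorem 5** *If $\Gamma$ is unfrustrated, then MAP with soft evidence reduces to evaluation, and MPE with soft evidence is solvable in polynomial time.*

*Proof:* Combine Theorem 3 and Lemma 4. For MPE, the algorithm needs only values of $F$ and feasibility tests, which take polynomial time. $\square$

Lemma 4 also applies to individual networks. For example, suppose all variables are Boolean and have at most one parent. Working down from the roots, order the values of each child so that its CPT has nonnegative determinant. The weight is then log-supermodular. So MAP is polynomial on Boolean trees, a case whose tractability was raised by de Campos (2020).

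### 4.2 Frustrated Potentials

A single inequality of the form (2) brings back both kinds of hardness.

**Theorem 6** *If $\Gamma$ is frustrated, then with soft evidence D-MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete and MPE is NP-hard. Moreover, D-MAP is NP-complete on models of treewidth at most some constant $w_\Gamma$.*

*Proof:* Take a model witnessing (2), and rename $a,b$ as $0,1$. Repeat each factor $t$ times, and sum out the internal variables. The result lies between $P^t$ and $KP^t$, with $K$ independent of $t$. For a large fixed $t$ we therefore obtain a marginal $M$ with
$$M_{01}M_{10}>M_{00}M_{11}>0.\tag{3}$$

Let $N(x,y)=M(x,y)M(y,x)$. Let $\lambda(0)=1$ and $\lambda(1)=s$, with $\lambda=0$ on other values. Define
$$B(x,y,z)=N(x,y)N(y,z)N(z,x)\lambda(x)\lambda(y)\lambda(z).$$
On Boolean triples, $B$ depends only on the number of ones. Its successive ratios are
$$sN_{01}^2/N_{00}^2,\qquad sN_{11}/N_{00},\qquad sN_{11}^2/N_{01}^2,$$
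which strictly decrease by (3). Choose a rational $s$ that puts the first above $1$ and the second below $1$. Then $B$ takes its maximum $\tau$ exactly on the relation $\mathrm{One}(x,y,z)$, which says that exactly one argument is $1$. Elsewhere $B\le\rho\tau$, for a constant $\rho<1$.

This relation expresses logic gates with uniquely determined auxiliary variables. The constraint $\mathrm{One}(x,\bar x,0)$ defines negation. The constraints
$$\mathrm{One}(\bar x,v_{10},v_{11}),\qquad \mathrm{One}(\bar y,v_{01},v_{11}),\qquad \mathrm{One}(x,v_{00},v_{01})$$
force $v_{ab}$ to be the indicator of $(x,y)=(a,b)$, so $v_{11}=x\wedge y$.

Now take an instance from (D), with evidence $\mathbf e$ and threshold $p$. For each CPT entry $\theta$, use these gates to compute the indicator of its family instantiation, and put soft evidence $(1,\theta)$ on that indicator. Keep $\mathbf e$, and restrict every variable to $\{0,1\}$. The resulting marginal on $\mathbf Q$ is exactly $\Pr(\mathbf q,\mathbf e)$.

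Suppose this construction has $n$ variables and $m$ constraints. Replace each constraint by $t$ copies of the model for $B$. The marginal $G$ of the resulting $\Gamma$-model satisfies
$$\Pr(\mathbf q,\mathbf e)\le \tau^{-tm}G(\mathbf q)\le \Pr(\mathbf q,\mathbf e)+2^n\rho^t .$$
Let $W$ be a common denominator, of polynomial length, for $p$ and all values $\Pr(\mathbf q,\mathbf e)$. A polynomial $t$ gives $2^n\rho^t<1/(2W)$. Then $\Pr(\mathbf q,\mathbf e)>p$ if and only if $G(\mathbf q)>\tau^{tm}(p+1/(2W))$. This proves $\mathrm{NP}^{\mathrm{PP}}$-hardness. Using $P$ for $M$, and maxima for sums, gives the claim for MPE.

If the original network is a polytree, it has a tree decomposition with bags of size at most three that cover its families. For each family, attach a bag containing that family and its constantly many gate variables. To this bag attach one further bag for each copy of $B$. All bags have size bounded in terms of $\Gamma$. $\square$

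### 4.3 Boolean Variables without Soft Evidence

Without soft evidence, MAP can be easy for another reason. Let $D=\{0,1\}$. Let $\Lambda$ be the set of log-odds $\ln(u(1)/u(0))$, where $u$ ranges over the strictly positive one-variable marginals of $\Gamma$-models with ordinary evidence. Call $\Gamma$ *biased* if $\Lambda\subseteq[0,\infty)$ or $\Lambda\subseteq(-\infty,0]$. That is, one fixed value is never the less likely one unless it is impossible.

**Theorem 7** *Let $D=\{0,1\}$, and allow only ordinary evidence. If $\Gamma$ is unfrustrated or biased, MAP reduces to evaluation. Otherwise D-MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete, and NP-complete on models of treewidth at most some constant $w_\Gamma$.*

The proof is in Appendix A. Note that the hard models here use one fixed finite set of numerical parameters, even at bounded treewidth.

In this setting the complexities of MPE and Pr no longer determine that of MAP. For a rational $c\ge1$, let $\Gamma_c$ consist of the indicator of $x\vee y$ and the weighted implication
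$$f(0,0)=f(0,1)=1,\qquad f(1,0)=0,\qquad f(1,1)=c.$$

**Corollary 8** *With ordinary evidence, MPE is polynomial and Pr is #P-hard for every $\Gamma_c$. MAP reduces to evaluation if $c\ge2$, and D-MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete if $c<2$.*

*Proof:* Both potentials have supports closed under $\vee$, and are nondecreasing on their supports. So the greatest feasible instantiation, found by propagating zeros, solves MPE. The matrix of $x\vee y$ does not have block rank one, so Pr is #P-hard.

Consider the chain $x\vee y,\ y\vee z,\ z\vee w$ with soft evidence $(1,\frac12)$ on $y$ and $z$. Its max-marginal on $(x,w)$ is $\frac14$ at $(0,0)$ and $\frac12$ elsewhere. Thus $\Gamma_c$ is frustrated. Summing $y$ out of the two potentials gives $(1,2)$ and $(2,c)$, so $\Gamma_c$ is not biased when $c<2$.

Let $c\ge2$, and consider a variable $V$ for which $V=1$ is feasible. Let $\mathbf U$ be the set of variables reachable from $V$ along implications, including $V$. None of them has evidence $0$. Choose a spanning tree of implications for $\mathbf U$, directed away from $V$, and fix the variables outside $\mathbf U$. Setting all of $\mathbf U$ to $1$ decreases no factor outside the tree.

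For a subtree with $k$ edges, the total weight of its factors is $c^k$ when its root is $1$. By induction, the total is at most $c^k$ when its root is $0$: a child whose subtree has $k'$ edges contributes at most $2c^{k'}\le c^{k'+1}$. So $V=1$ has at least the weight of $V=0$, and $\Gamma_c$ is biased. Theorem 7 gives both claims. $\square$

The results of Sections 3 and 4 can be summarized as follows.

- For every $\Gamma$, Pr and MAP are both polynomial or both #P-hard.
- With soft evidence, exactly one row of the table below applies. A balanced set cannot be frustrated, by (3).
- For Boolean variables with ordinary evidence, the same three outcomes occur for MAP. The hardest occurs when $\Gamma$ is frustrated and not biased.

| $\Gamma$, with soft evidence | MPE | Pr | MAP | MAP at bounded treewidth |
|---|---|---|---|---|
| balanced | polynomial | polynomial | polynomial | polynomial |
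| unbalanced, unfrustrated | polynomial | #P-hard | Turing equivalent to Pr | polynomial |
| frustrated | NP-hard | #P-hard | $\mathrm{NP}^{\mathrm{PP}}$-complete | NP-complete |

## 5. Conclusion

A restriction on structure can make Pr easy and leave MAP hard, but a restriction on the potentials cannot. With soft evidence, the additional difficulty of MAP appears for exactly those potentials that make MPE hard on unrestricted structures. For all other potentials, the constrained width is no obstacle to exact MAP.

Two questions remain open. Without soft evidence and with more than two values, Theorem 2 identifies the polynomial cases, but we have not divided the others between $\mathrm P^{\mathrm{PP}}$ and $\mathrm{NP}^{\mathrm{PP}}$. Also, bias is defined by quantifying over all models, and we do not know a finite test for it.

## Appendix A. Proofs of Theorems

### Proof of Theorem 3

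We collect the constraints that the factors place on the orders, show that they are consistent, and satisfy them without creating cycles. We then verify log-supermodularity and give the algorithm. Steps 2 and 3 adapt two tools from the theory of comparability graphs: the triangle lemma (Golumbic, 1980) and lexicographic orientation (Hell & Huang, 1995).

Assume for now that $R\ne\emptyset$. For each factor $f_p$, let $R_p$ be the projection of $R$ on its variables, and put $g_p=f_p\cdot\mathbf 1_{R_p}$. Then $F=\prod_pg_p$, and $g_p$ has support $R_p$.

For $i\neq j$, a *link* from $i$ to $j$ is a matrix $H$ on $D_i\times D_j$ obtained as follows. Take a $g_p$ that mentions $X_i$ and $X_j$, multiply it by strictly positive rational unary potentials, and maximize out the other variables. Links remain links under transposition, and under positive rational scaling of rows and columns. Every link satisfies
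$$H(x_i,x_j)>0\quad\text{for all }\mathbf x\in R.\tag{4}$$

An *arc* is a triple $(i,a,b)$ with distinct $a,b\in D_i$. Join $(i,a,b)$ to $(j,a',b')$ if some link from $i$ to $j$ has
$$H(a,a')H(b,b')>H(a,b')H(b,a').$$
Write $[i,a,b]$ for the connected component of an arc, which we call its *class*. Reversing every arc of a class $A$ gives a class $\bar A$.

**Step 1: no class equals its reverse.** Suppose there is a path of arcs $(i_k,a_k,b_k)$, $0\le k\le m$, that ends at $(i_0,b_0,a_0)$. Let $H_1,\dots,H_m$ be its links.

Scale $H_k$ so that its entries at $(a_{k-1},a_k)$ and $(b_{k-1},b_k)$ equal $1$. The two cross entries have product below $1$, so a further scaling that preserves the unit entries makes each of them less than $1$. Scale the remaining rows and columns down until all other entries are also less than $1$.

Now let
$$P(y_0,y_m)=\max_{y_1,\dots,y_{m-1}}\prod_{k=1}^mH_k(y_{k-1},y_k).$$
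Then $P(a_0,b_0)=P(b_0,a_0)=1$, while $P(a_0,a_0)$ and $P(b_0,b_0)$ are less than $1$. These last two entries are positive: take $\mathbf x\in R$ with the required value at $i_0$, set $y_k=x_{i_k}$, and use (4). So $P$ satisfies (2).

The function $P$ is a max-marginal of a product of potentials from $\Gamma$, unary potentials, and indicators $\mathbf 1_{R_p}$. Replace each indicator by a copy of the original model, with all variables outside that indicator fresh. Repeat every other factor $t$ times. The new max-marginal lies between $K^{-1}P^t$ and $KP^t$, with $K$ independent of $t$. For large $t$ it shows that $\Gamma$ is frustrated, a contradiction.

**Step 2: triangles can be moved along a class.** Let $A=[i,a,b]$. Let $c\in D_i$ be a third value with $[i,a,c]\ne A$ and $[i,c,b]\ne A$, and fix $\mathbf x\in R$ with $x_i=c$. We claim that every $(j,a',b')\in A$ satisfies
$$x_j\notin\{a',b'\},\qquad [j,a',x_j]=[i,a,c],\qquad [j,x_j,b']=[i,c,b].\tag{5}$$

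By induction along a path, it suffices to treat two arcs joined by a link $H$. Let $h_a,h_b,h_c$ be its rows, restricted to the columns $a',b'$. We have $\det(h_a,h_b)>0$. The assumption on the classes gives $\det(h_a,h_c)\le0$ and $\det(h_c,h_b)\le0$. Since all three vectors are nonnegative, the identity
$$\det(h_a,h_b)\,h_c=\det(h_c,h_b)\,h_a+\det(h_a,h_c)\,h_b$$
forces $h_c=0$. By (4), $H(c,x_j)>0$, so $x_j\notin\{a',b'\}$. Furthermore,
$$H(a,a')H(c,x_j)>0=H(a,x_j)H(c,a'),$$
$$H(c,x_j)H(b,b')>0=H(c,b')H(b,x_j).$$
These two inequalities give the two equalities in (5).

**Step 3: choosing the orders.** Identify $D$ with $\{1,\dots,|D|\}$, and compare arcs lexicographically. From each pair $A,\bar A$, select the class whose least arc is smaller. Put $a\prec_i b$ when $[i,a,b]$ is selected. By Step 1, this defines a tournament on each $D_i$. It is a total order provided it has no directed triangle.

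Suppose $a\prec_i b\prec_i c\prec_i a$. Choose such a triangle with $i$ least, and subject to this with $2^{-a}+2^{-b}+2^{-c}$ greatest. Rotate the names so that $a>b$ as integers. The class $A=[i,a,b]$ is selected, while $[i,a,c]$ and $[i,c,b]$ are not, so Step 2 applies.

Let $(j,a',b')$ be the least arc of $A$. It precedes $(i,b,a)\in\bar A$. By (5), the values $a',b',x_j$ form a directed triangle at $j$. The choice of $i$ forces $j=i$, and so $x_j=c$. Now either $a'<b$, or $a'=b$ and $b'<a$. In both cases $2^{-a'}+2^{-b'}>2^{-a}+2^{-b}$, which contradicts the choice of triangle.

**Step 4: each $g=g_p$ is log-supermodular.** Suppose not, and take a violating pair $\mathbf x,\mathbf y$ at least Hamming distance. Both points have positive weight, and the sets $I=\{i:x_i\succ y_i\}$ and $J=\{j:x_j\prec y_j\}$ are nonempty.

Identify each point of the box $\prod_i\{x_i,y_i\}$ with the subset of $I\cup J$ on which it takes the larger value. Thus $\mathbf x=I$ and $\mathbf y=J$. By minimality, every pair of subsets that are not complementary satisfies the log-supermodular inequality.

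Suppose some $Z\notin\{\emptyset,I,J,I\cup J\}$ has $g(Z)>0$. By symmetry, assume that $I'=Z\cap I$ is a nonempty proper subset of $I$. The inequality for $I$ and $Z$ gives $g(I')>0$. We also have
$$g(I')g(J)\le g(\emptyset)g(I'\cup J),\qquad g(I)g(I'\cup J)\le g(I')g(I\cup J).$$
The first inequality shows that $g(I'\cup J)>0$. Multiplying the two and cancelling gives $g(I)g(J)\le g(\emptyset)g(I\cup J)$, contrary to assumption.

So $g$ vanishes on the box outside these four points. Multiply $g$ by the unary indicators of the box, and take the max-marginal on some $i\in I$ and $j\in J$. It satisfies
$$H(x_i,x_j)H(y_i,y_j)>H(x_i,y_j)H(y_i,x_j).$$
The strict inequality persists when the zeros of the indicators are replaced by small positive numbers. Hence a link joins $(i,x_i,y_i)$ to $(j,x_j,y_j)$. But the second arc is in a selected class and the first is not, a contradiction.

Every $g_p$ is therefore log-supermodular, and so is their product $F$.

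**Step 5: the algorithm.** Call a relation *definable* if it is a projection of the feasible set of a $\Gamma$-model with soft evidence. By Steps 1–4, a definable relation is a sublattice of a product of chains, and so is closed under coordinatewise median. Such a relation is the conjunction of its projections on at most two variables (Baker & Pixley, 1975).

To test feasibility, replace the support of each factor by these projections, and eliminate the variables one at a time. The constraints that mention a variable $X$ form a star. Projecting $X$ out of their conjunction gives a definable relation, which we again replace by its projections on at most two variables. Each of these is computed by trying the values of $X$. We intersect constraints on the same variables, and reject if any relation becomes empty. This takes polynomial time.

Running the test with added evidence yields every $D_i$ and $R_p$. Since $\Gamma$ is fixed, only finitely many nonunary functions $g_p$ can occur, and the pairs of arcs that each one joins can be tabulated in advance. Unary factors join no arcs. The classes and the orders can thus be computed in polynomial time. $\square$

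### Proof of Theorem 7

The unfrustrated case is covered by Theorem 5.

**The biased case.** By symmetry, assume $\Lambda\subseteq[0,\infty)$. Let $G$ be the marginal on $\mathbf Q$, and assume that it is not identically zero. Call two points of its support *adjacent* if the box they span contains no other point of the support. By induction on distance, any two points of the support are joined by a chain of adjacent points. The chain can be taken increasing if the points are comparable.

Let $\mathbf q,\mathbf q'$ be adjacent, with $q_i=0$ and $q'_i=1$. Assert their common coordinates as evidence. The marginal on $X_i$ is then $(G(\mathbf q),G(\mathbf q'))$, so $\ln(G(\mathbf q')/G(\mathbf q))\in\Lambda$. Hence $G$ is nondecreasing on its support, and it is constant there if $\Lambda=\{0\}$.

If $\Lambda$ contains some $\lambda>0$, the support has a greatest element. To see this, let $\mathbf q$ be maximal, and suppose another point of the support has value $1$ at a coordinate $i$ with $q_i=0$. Attach $t$ copies of a model with log-odds $\lambda$ to every variable that $\mathbf q$ sets to $1$. As $t$ grows, the weight concentrates on $\mathbf q$. The log-odds of $X_i$ then become negative while staying finite, a contradiction.

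In either case, the lexicographically greatest point of the support solves MAP. This point and its weight are found with $O(|\mathbf Q|+1)$ evaluations.

**The remaining case.** Let $\Gamma$ be frustrated and not biased. We simulate soft evidence to exponential precision while keeping the treewidth bounded, and then apply Theorem 6. Related simulations appear in approximate counting (Backens et al., 2020). The covering argument below is of the kind used by Bezáková et al. (2018).

The set $\Lambda$ is closed under addition and has elements of both signs, so it is infinite. Take the model defining the matrix $M$ in (3), and replace its evidence by a symbolic unary factor $(y_\ell,z_\ell)$ on each variable $X_\ell$. The determinant of its marginal is a nonzero polynomial, homogeneous in each pair $(y_\ell,z_\ell)$. It therefore stays nonzero when every $y_\ell=1$. The four entries are nonzero polynomials with nonnegative coefficients.

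Choose the $z_\ell$ from the infinite set $e^\Lambda$ so that the determinant does not vanish. Each factor $(1,z_\ell)$ is realized, up to scale, with ordinary evidence. We obtain a positive nonsingular marginal $M'$ that uses only ordinary evidence.

Passing a unary factor through $M'$ shows that $\Lambda$ is closed under
$$\varphi(h)=\ln\frac{M'_{10}+M'_{11}e^h}{M'_{00}+M'_{01}e^h}.$$
This function is strictly monotone and bounded. Its derivative is a difference of two numbers in $(0,1)$, and tends to $0$ at $\pm\infty$. Thus $|\varphi'|\le\kappa$ for some $\kappa<1$.

A set of reals that is closed under addition and has elements of both signs is either a cyclic group or dense. Since $\Lambda$ contains the infinite bounded set $\varphi(\Lambda)$, it is dense. Put $L=[-\ln2,\ln2]$. By compactness, there is a finite $\Lambda_0\subseteq\Lambda$ such that the intervals $\lambda+\varphi(L)$, for $\lambda\in\Lambda_0$, cover $L$.

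Consider a soft evidence factor. If it has exactly one zero entry, it is a multiple of an indicator. If it has two, the instance is trivial. Otherwise, let $h$ be its log-odds. Fix one positive and one negative element of $\Lambda\cap L$. Subtracting polynomially many copies of one of them from $h$ leaves a number $h_0\in L$. Then choose successively $\lambda_k\in\Lambda_0$ and $h_k\in L$ with
$$h_{k-1}=\lambda_k+\varphi(h_k),\qquad k=1,\dots,t.$$
The odds $e^{h_k}$ arise from $e^{h_0}$ by fractional linear maps drawn from a fixed finite set with rational coefficients. They can therefore be computed exactly in polynomial time.

Replacing $h_t$ by $0$ changes $h_0$ by at most $\kappa^t$. The resulting log-odds are realized by a path of $t$ copies of $M'$, with a model for $\lambda_k$ attached at the $k$th node. Attach the subtracted copies at the first node. This construction has bounded treewidth and meets the rest of the model in one variable. Up to a scale factor computable in polynomial time, it reproduces the soft evidence within a factor $e^{\pm\kappa^t}$.

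Apply this to every soft evidence factor in an instance from Theorem 6. Choose $W$ of polynomial length so that the threshold $p$ and all values of $G$ are multiples of $1/W$ and at most $W$. For a polynomial $t$, the rescaled new marginal differs from $G$ by less than $1/(2W)$. The threshold $p+1/(2W)$, multiplied by the scale factors, then gives an equivalent instance with ordinary evidence. Both hardness claims follow. $\square$

## References

Ahlswede, R., & Daykin, D. E. (1978). An inequality for the weights of two families of sets, their unions and intersections. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, *43*, 183–185.

Backens, M., Bulatov, A., Goldberg, L. A., McQuillan, C., & Živný, S. (2020). Boolean approximate counting CSPs with weak conservativity, and implications for ferromagnetic two-spin. *Journal of Computer and System Sciences*, *109*, 95–125.

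Baker, K. A., & Pixley, A. F. (1975). Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, *143*, 165–174.

Bezáková, I., Galanis, A., Goldberg, L. A., & Štefankovič, D. (2018). Inapproximability of the independent set polynomial in the complex plane. In *Proceedings of STOC*.

Cai, J.-Y., Chen, X., & Lu, P. (2016). Nonnegative weighted #CSP: An effective complexity dichotomy. *SIAM Journal on Computing*, *45*(6), 2177–2198.

Chen, X., Dyer, M., Goldberg, L. A., Jerrum, M., Lu, P., McQuillan, C., & Richerby, D. (2015). The complexity of approximating conservative counting CSPs. *Journal of Computer and System Sciences*, *81*(1), 311–329.

Cohen, D. A., Cooper, M. C., & Jeavons, P. G. (2008). Generalising submodularity and Horn clauses: Tractable optimization problems defined by tournament pair multimorphisms. *Theoretical Computer Science*, *401*, 36–51.

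de Campos, C. P. (2011). New complexity results for MAP in Bayesian networks. In *Proceedings of IJCAI*. Extended version: arXiv:1007.3884.

de Campos, C. P. (2020). Almost no news on the complexity of MAP in Bayesian networks. In *Proceedings of the International Conference on Probabilistic Graphical Models*.

Doucet, A., Godsill, S. J., & Robert, C. P. (2002). Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Statistics and Computing*, *12*, 77–84.

Dyer, M., & Richerby, D. (2013). An effective dichotomy for the counting constraint satisfaction problem. *SIAM Journal on Computing*, *42*(3), 1245–1274.

Golumbic, M. C. (1980). *Algorithmic Graph Theory and Perfect Graphs*. Academic Press.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hell, P., & Huang, J. (1995). Lexicographic orientation and representation algorithms for comparability graphs, proper circular arc graphs, and proper interval graphs. *Journal of Graph Theory*, *20*(3), 361–374.

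Karlin, S., & Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *Journal of Multivariate Analysis*, *10*(4), 467–498.

Kolmogorov, V., & Živný, S. (2013). The complexity of conservative valued CSPs. *Journal of the ACM*, *60*(2).

Mauá, D. D., de Campos, C. P., & Cozman, F. G. (2015). The complexity of MAP inference in Bayesian networks specified through logical languages. In *Proceedings of IJCAI*.

Park, J. D., & Darwiche, A. (2004). Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research*, *21*, 101–133. arXiv:1107.0024.
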